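# Sharp optimality gaps for Direct Search Methods on smooth convex integer problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A Direct Search Method for integer variables stops when none of its steps improves the objective. We determine how far from optimal such a point can be for convex functions with $L$-Lipschitz gradient, on boxes of large diameter $R$ in $\mathbb Z^p$. The dimension $p\ge2$ is fixed and all constants depend on it. For the integer Householder steps used by García Palomares, the worst-case gap is of order $LR^{1-1/p}$, even when every integer generator and every integer multiple is tried. Dividing each step by the greatest common divisor of its components makes the gap of order $LR^{1/2}$, and no family of rational orthogonal matrices does better. For $p\le\varepsilon\le R$, the smallest fixed set of steps that guarantees a gap of at most $\varepsilon L$ has cardinality of order $(R/\varepsilon)^{p(p-1)/(p+1)}$, whereas a full Euclidean neighborhood needs order $(R/\varepsilon)^p$. All lower bounds hold for convex quadratics.

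**Keywords** Direct Search Methods · Integer variables · Box constraints · Householder directions · Lower bounds · Diophantine approximation

## 1 Introduction

Direct Search Methods (DSMs) treat the problem

$$\underset{z\in\mathcal F}{\text{minimize}}\ f(z),\qquad \mathcal F=\{z\in\mathbb Z^p: s\le z\le t\},\tag{1}$$

by comparing $f(z)$ with $f(z+d)$ for steps $d$ taken from a set $D$. With continuous variables and a smooth objective, a failed search bounds the gradient by a multiple of the stepsize [13], and the stepsize is then driven to zero. On a lattice the steps cannot shrink. A stronger stopping test must come from a richer set $D$.

Pattern search for mixed variables uses a prescribed discrete neighborhood [3], and the resulting notions of local minimizer are compared in [19]. García Palomares [9, Eq. (14) and Sect. 4] enlarges the neighborhood with the columns of

$$(u^Tu)I-2uu^T,\qquad u\in\mathbb Z^p.\tag{2}$$

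These columns are integral and orthogonal, and their directions are dense in the sphere as $u$ varies. Householder directions had been used for continuous variables in [10], and the scaled matrix (2) appears in OrthoMADS [1]. The algorithm of [9] is proved to stop at a point that its sampled steps do not improve, and it often found global minimizers in the reported tests. No bound on the quality of that point is given.

At the other extreme, the methods of [16] and [11] eventually try all feasible primitive directions. For convex $f$ this certifies global optimality, but it takes order $R^p$ directions on a cube of diameter $R$. Larson et al. [14, Sect. 2] point out this cost, and also that smaller neighborhoods admit nonglobal stationary points of convex functions. Exact test sets are known for structured objectives [15]. Approximation guarantees for smooth strongly convex functions are obtained in [4] by solving quadratic integer subproblems. We know of no earlier sharp estimate of what an incomplete set of steps certifies for general smooth convex functions.

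This paper supplies such estimates. Let $f$ be convex with $L$-Lipschitz gradient, let $\mathcal F$ have diameter at most $R$, and let $p\ge2$ be fixed. For large $R$, the worst-case gap at a stationary point has the following order.

| Steps | Gap divided by $L$ | Theorem |
|---|---|---|
| All steps of length at most $\varrho$, for $1\le\varrho\le cR$ | $R/\varrho$ | 1 |
| All integer multiples of columns of (2), for all $u$ | $R^{1-1/p}$ | 2 |
| All integer steps along columns of rational orthogonal matrices | $R^{1/2}$ | 3 |

The first line covers the implementation in [9], whose steps have bounded length. The second is the limit of what larger generators can achieve. The third is reached by removing common divisors from the columns of (2), which is a strict improvement when $p\ge3$.

We then optimize over all step sets. Put

$$\alpha=\frac{p(p-1)}{p+1}.$$

For $p\le\varepsilon\le R$, order $(R/\varepsilon)^\alpha$ steps are necessary and sufficient to guarantee a gap of at most $\varepsilon L$ (Theorems 4 and 5). In the plane, and within this range, $M$ well chosen steps leave a gap of order $LRM^{-3/2}$, while the $M$ shortest steps leave $LRM^{-1/2}$.

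Several ingredients are borrowed. Thin quadratic valleys are standard hard instances on a lattice; see [7] for a recent use. Covering the sphere with caps is the usual way to bound continuous poll sets [8]. The exponent $\alpha$ also counts the vertices of the integer hull of a ball [2, 6], and our summation over dual vectors in Lemma 7 is in the spirit of [6]. Stencils adapted to the arithmetic of the grid are used for a different purpose in [17]. We quote two theorems from the geometry of numbers, due to Kleinbock and Merrill [12] and to Banaszczyk [5].

Section 2 gives the basic inequality and the test functions. Section 3 treats the three families in the table, and Sect. 4 treats arbitrary step sets. Section 5 adds continuous variables, and Sect. 6 lists what remains open.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, $x_i$ is a component of $x$, and $e_1,\dots,e_p$ are the coordinate vectors.
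- $P_v=I-vv^T$ for a unit vector $v$.
- $\#D$ is the cardinality of $D$, and $\mathbb E$ denotes expectation.
- $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.
- $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2 Preliminaries

The bounds $s,t$ in (1) are integral. Our standing assumption is the following.

**A1:** $f:\mathbb R^p\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz, with $L>0$.

Gradients and values off the lattice are used only in the analysis.

**Definition 1** Let $D\subseteq\mathbb Z^p\setminus\{0\}$. A point $z\in\mathcal F$ is *$D$-stationary* if $f(z+d)\ge f(z)$ whenever $d\in D$ and $z+d\in\mathcal F$.

**Definition 2** $G(D,R)$ is the supremum of $(f(z)-\min_{\mathcal F}f)/L$ over all boxes $\mathcal F$ of diameter at most $R$, all $f$ satisfying A1, and all $D$-stationary $z$.

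Enlarging $D$ cannot increase $G(D,R)$.

**Lemma 1** *Given $x\in\mathbb R^p$, let $X$ be a random vector with mean $x$ and $X_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$. Then $\mathbb E\|X-x\|^2\le p/4$, and under A1, $\mathbb Ef(X)\le f(x)+Lp/8$. If $s\le x\le t$, then $X\in\mathcal F$.*

*Proof* Each component has variance at most $1/4$. Take expectations in $f(X)\le f(x)+\nabla f(x)^T(X-x)+\frac L2\|X-x\|^2$. The last claim holds because $s$ and $t$ are integral. □

We call $X$ a *rounding* of $x$.

### 2.1 The search directions

Define

$$\begin{aligned}
\mathcal B_\varrho&=\{d\in\mathbb Z^p:0<\|d\|\le\varrho\},\qquad \mathcal E=\mathcal B_1=\{\pm e_1,\dots,\pm e_p\},\\
\mathcal H&=\{k(\|u\|^2e-2(e^Tu)u):\ e\in\mathcal E,\ u\in\mathbb Z^p\setminus\{0\},\ k=1,2,\dots\},\\
\mathcal P&=\{d\in\mathbb Z^p\setminus\{0\}:\|d\|\in\mathbb Z\}.
\end{aligned}$$

The displayed element of $\mathcal H$ has length $k\|u\|^2$, and $\mathcal E\subset\mathcal H\subseteq\mathcal P$. All these sets are invariant under signed permutations of the coordinates.

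An integer vector parallel to a rational unit vector has rational length, hence integer length. So $\mathcal P$ contains every integer step along a column of a rational orthogonal matrix. This includes products of any number of rational Householder matrices.

Conversely, let $d\in\mathcal P$ and $u=\|d\|e_1-d$. Either $u=0$, or $d$ is a positive multiple of the first column of (2). Dividing the elements of $\mathcal H$ by the greatest common divisors of their components therefore gives exactly the primitive elements of $\mathcal P$. These suffice for $\mathcal P$-stationarity: by convexity, if a positive integer multiple of $d$ is feasible and improving, then so is $d$.

### 2.2 The essential inequality

All upper bounds use the following normalization. Let $z$ be $D$-stationary but not optimal, and let $y$ minimize $f$ on $\mathcal F$. After translating and scaling, $z=0$, $f(0)=0$ and $L=1$. Put

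$$v=y/\|y\|,\qquad \sigma=-f(y)/\|y\|>0,\qquad g=\nabla f(0).$$

The gap is $\sigma\|y\|$, and $1\le\|y\|\le R$.

We shrink $\mathcal F$ to the smallest box containing $0$ and $y$, and compose $f$ with the projection onto the coordinates where $y_i\neq0$. This preserves A1, stationarity and $\sigma$, and it gives $g_i=0$ whenever $y_i=0$. When $D$ is invariant under signed permutations, we also assume

$$y_1\ge y_2\ge\dots\ge y_p\ge0.\tag{3}$$

**Lemma 2** *(a) If $d=qv+w\in D\cup\{0\}$ is feasible and $0<q\le\|y\|/2$, then*

$$\sigma q\le g^Tw+\|w\|^2.\tag{4}$$

*(b) Let $(Q,W)$ be random, with finitely many values, and suppose that $X=Qv+W\in D\cup\{0\}$. If $0<Q\le\|y\|/2$, $\|W\|_\infty<1$ and $\mathbb EW=0$, then $\sigma\le\mathbb E\|W\|^2/\mathbb EQ$.*

*Proof* Put $\lambda=q/\|y\|\le1/2$. Convexity and smoothness give

$$0\le f(d)\le\lambda f(y)+(1-\lambda)f\Big(\frac w{1-\lambda}\Big)\le-\sigma q+g^Tw+\frac{\|w\|^2}{2(1-\lambda)},$$

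which proves (a). In (b), each $X_i$ is the floor or the ceiling of $Qv_i$, and $Qv$ lies on the segment from $0$ to $y$. Hence $X$ is feasible. Apply (4) and take expectations. □

**Lemma 3** *If $\mathcal E\subseteq D$, then $\sigma\le\sqrt p/2$. Under (3), moreover, $g_i\ge-1/2$ and $|g_i|v_i\le\sqrt p/2$ for all $i$.*

*Proof* Only $\mathcal E$-stationarity is used, so we may assume (3). If $y_i\ge1$, then $0\le f(e_i)\le g_i+1/2$. Otherwise $g_i=0$. Thus the negative terms of $\sum_i g_iv_i$ add up to at least $-\sqrt p/2$. Convexity gives $\sum_i g_iv_i\le-\sigma<0$, and the remaining claims follow. □

### 2.3 The test functions

All lower bounds for (1) use the cube $\mathcal F_R=\{z\in\mathbb Z^p:\|z\|_\infty\le r\}$ with $r=\lfloor R/(2\sqrt p)\rfloor$. Its diameter is at most $R$. Given a unit vector $v$ and a vector $b$ with $\|b\|\le1$ and $\gamma=b^Tv>0$, define

$$f(x)=\frac12\|P_vx\|^2+\frac\gamma{2r}(v^Tx)^2-b^Tx.\tag{5}$$

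**Lemma 4** *Let $\gamma r\ge2p$. Then (5) satisfies A1 with $L=1$ and has condition number $r/\gamma$. Every minimizer $y$ on $\mathcal F_R$ has $f(y)\le-\gamma r/4$ and $\|y\|\ge r/8$. Moreover,*

$$f(d)<f(0)=0\ \Rightarrow\ \|P_vd\|^2<2b^Td.\tag{6}$$

*Proof* The Hessian has eigenvalues $1$ and $\gamma/r\le1$. Since $f(rv)=-\gamma r/2$, Lemma 1 gives $f(y)\le-\gamma r/2+p/8\le-\gamma r/4$. Also
$$f(y)\ge\tfrac12\|P_vy\|^2-\|P_vy\|-\gamma\|y\|\ge-\tfrac12-\gamma\|y\|.$$
As $\gamma r\ge4$, this gives $\|y\|\ge r/8$. Implication (6) is immediate from (5). □

In Sect. 3 the valley runs close to a rational direction $a$, while its gradient at the origin is orthogonal to $a$. Steps along $a$ then fail, and other short steps are too far from the valley. Let

$$a=\tfrac15(3e_1+4e_2),\qquad v=\sqrt{1-\theta^2}\,a+\theta n,\qquad b=n/40,\tag{7}$$

where $n$ is a unit vector orthogonal to $a$ and $0<\theta<1$. Here $\gamma=\theta/40$.

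**Lemma 5** *Let $f$ be given by (5) and (7), and let $d\in\mathbb Z^p$ satisfy $f(d)<0$. Then $d$ is not parallel to $a$, and*

$$\|d\|\ge\frac1{10\theta},\qquad\|P_vd\|^2\le\theta\|d\|.\tag{8}$$

*If $d\in\mathcal P$, then $\|d\|\ge1/(20\theta^2)$.*

*Proof* Put $h=\|P_ad\|$. By (6), $\|P_vd\|^2<n^Td/20\le h/20$, so $h>0$. The number

$$25h^2=(5\|d\|)^2-(3d_1+4d_2)^2\tag{9}$$

is a positive integer, so $h\ge1/5$. Hence $\|P_vd\|^2<h/20\le h^2/4$. From $P_ad=P_aP_vd+(v^Td)\theta n$ we get $h\le h/2+\theta\|d\|$, that is, $h\le2\theta\|d\|$. Together with $h\ge1/5$ and $\|P_vd\|^2<h/20$, this gives (8).

If $\|d\|$ is an integer, then (9) is the product of the two positive integers $5\|d\|\pm|3d_1+4d_2|$, so it is at least $5\|d\|$. Therefore $\|d\|/5\le h^2\le4\theta^2\|d\|^2$. □

## 3 Neighborhoods and orthogonal directions

### 3.1 Steps of bounded length

**Theorem 1** *$G(\mathcal B_\varrho,R)\asymp R/\varrho$ for $1\le\varrho\le cR$.*

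*Proof* Take $\theta=1/(20\varrho)$ in (7). By (8) the origin is $\mathcal B_\varrho$-stationary. For small $c$ we have $\gamma r\ge2p$, and Lemma 4 gives the lower bound.

For the upper bound, Lemma 3 suffices if $\varrho<2\sqrt p$. Otherwise let $X$ be a rounding of $(\varrho/2)v$, so that $\|X\|\le\varrho$. Stationarity forces $\|y\|>\varrho$. Lemma 2(b) with $Q=\varrho/2$ gives $\sigma\le p/(2\varrho)$. □

**Remark 1** In [9, Algorithm 7] the components of $u$ lie in $\{0,\pm1,\pm2\}$, so the Householder steps have length at most $4p$. With any fixed local neighborhood added, all steps lie in a fixed ball. On the quadratic above, the algorithm started at the origin stops there for every outcome of its random choices. The gap is proportional to $R$.

### 3.2 All Householder steps

**Theorem 2** *Let $R\ge C$ and $\mathcal H\subseteq D\subseteq\mathcal H\cup\mathcal B_{R^{1/p}}$. Then $G(D,R)\asymp R^{1-1/p}$.*

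*Proof of the lower bound* In (7) take $\theta=c_0R^{-1/p}$, where $c_0\le1/20$ is a small constant depending on $p$. By (8), no step of $\mathcal B_{R^{1/p}}$ improves on the origin. Choose $n$ uniformly on the unit sphere of $a^\perp$. We show that, with positive probability, no feasible step of $\mathcal H$ improves either. Lemma 4 then gives a gap of at least $\theta r/160\gtrsim R^{1-1/p}$.

Suppose some feasible step of $\mathcal H$ improves. By convexity we may take its multiplier $k$ to be $1$. Lemma 5 then gives a vector $d=\|u\|^2e-2(e^Tu)u$ that is not parallel to $a$ and satisfies $\|d\|=\|u\|^2\le R$ and $\|P_vd\|^2\le\theta\|d\|$. These properties survive replacing $e$ by $-e$, so we may assume $v^Td\ge0$. Then $\hat d=d/\|d\|$ satisfies

$$\|\hat d-v\|\le2\sqrt\theta/\|u\|.\tag{10}$$

Every element of $\mathcal E$ is at distance at least $\sqrt{2/5}$ from $a$. Hence $\|e-\hat d\|\ge1/2$ for small $c_0$. Since $e-\hat d$ is parallel to $u$,

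$$u=\lambda(e-\hat d),\qquad|\lambda|\le2\|u\|.\tag{11}$$

Let $\pi$ be the projection onto $a^\perp$ along $e-a$. It is well defined because $a^T(e-a)\ne0$. Its matrix is rational, so $\Lambda_e=\pi\mathbb Z^p$ is a lattice of rank $p-1$ that depends only on $e$ and $p$.

Put $m=\pi u$. If $m=0$, then $u$ is parallel to $e-a$. The reflection along $u$ then maps $e$ to $a$, so $\hat d=a$, which is excluded. Thus $\|m\|\ge c$.

Since $\pi e=\pi a$ and $\pi n=n$, relations (7), (10) and (11) give

$$m=-\lambda\theta(n-n_0)+w,\qquad n_0=\frac{1-\sqrt{1-\theta^2}}\theta\,\pi a,\qquad w=\lambda\pi(v-\hat d),\qquad\|w\|\le C\sqrt\theta.$$

The vector $n_0$ does not depend on $n$. For small $c_0$ we have $\|n_0\|\le1/2$ and $\|w\|\le\|m\|/2$. It follows that $\|m\|\le3|\lambda|\theta$, and hence

$$0<\|m\|\le6\theta\sqrt R,\qquad\operatorname{dist}(n,\,n_0+\mathbb Rm)\le\frac{\|w\|}{|\lambda|\theta}\le\frac{C\sqrt\theta}{\|m\|}.\tag{12}$$

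For fixed $e$ and $m$, the probability that $n$ lies within distance $\delta$ of the line $n_0+\mathbb Rm$ is at most $C\delta^{p-2}$. This is trivial if $p=2$ or $\delta\ge1/4$. Otherwise, project $a^\perp$ orthogonally along $m$. The points in question project into a $(p-2)$-dimensional ball of radius $\delta$ lying within distance $3/4$ of the origin. Over that region the sphere consists of two graphs of bounded slope, which proves the estimate.

The probability that (12) holds for some $e$ and $m$ is therefore at most

$$C\theta^{(p-2)/2}\sum_{e\in\mathcal E}\ \sum_{\substack{m\in\Lambda_e\\0<\|m\|\le6\theta\sqrt R}}\|m\|^{2-p}\ \lesssim\ \theta^{(p-2)/2}\cdot\theta\sqrt R=c_0^{p/2}.$$

So this probability is less than $1$ for small $c_0$. □

*Proof of the upper bound* Take $D=\mathcal H$ and assume (3). We prove that $\sigma\lesssim\|y\|^{-1/p}$. Let $N=\lfloor(y_1/2)^{1/(2p)}\rfloor$. If $N<2p$, then $\|y\|\le C$ and Lemma 3 suffices. So assume $N\ge2p$.

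Put $S=(\|y\|+y_1)/2$ and $\xi=(\xi_2,\dots,\xi_p)$ with $\xi_i=y_i/(2S)$. Then

$$y=S(1-\|\xi\|^2,\ 2\xi),\qquad y_1\le S\le\|y\|,\qquad0\le\xi_i\le v_i.$$

Also $1-\|\xi\|^2=y_1/S\ge1/\sqrt p$, so $\|\xi\|\le1-1/(2\sqrt p)$.

Call an integer vector $u=(k,m)$, with $m=(m_2,\dots,m_p)$, *admissible* if $1\le k\le N^p$, $m\ge0$, and $\delta=m-k\xi$ satisfies $\|\delta\|_\infty\le1/N$. An admissible vector has $\|m\|\le k$ and $m_i\le2k\xi_i$ for every $i$. It gives the step

$$d=(k^2-\|m\|^2,\ 2km)\in\mathcal H.$$

This step is feasible, because $0\le d_1\le k^2\le y_1/2$ and $0\le d_i\le4k^2\xi_i\le y_i$ for $i\ge2$. We have $d=qv+w$ with

$$q=k^2\|y\|/S\in[k^2,\|y\|/2],\qquad w=(-2k\xi^T\delta-\|\delta\|^2,\ 2k\delta),\qquad\|w\|\lesssim k/N.$$

Put $h_i=2(g_i-g_1\xi_i)$. By Lemma 3, $|g_1|\le C$, $h_i\ge-C$ and $|h_i|\xi_i\le C$. Dividing (4) by $k^2$ gives

$$0<\sigma\le\sum_{i=2}^pT_i+\frac C{N^2},\qquad T_i=\frac{h_i\delta_i}k.\tag{13}$$

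The terms satisfy

$$T_i\le\frac{2|h_i|\xi_i}{Nm_i}\quad\text{if }m_i\ge1,\qquad\quad T_i=-h_i\xi_i\le\frac C{Nk}\quad\text{if }m_i=0.\tag{14}$$

Thus every $T_i$ is at most $C/N$, and (13) then forces $|T_i|\le C/N$. In particular,

$$\text{if some admissible vector has }m_i=0,\text{ then }|h_i|\xi_i\le C/N.\tag{15}$$

Divide $[0,1)^{p-1}$ into $N^{p-1}$ equal cubes. One of them contains the fractional part of $j\xi$ for $N+1$ integers $j_0<\dots<j_N$ in $[0,N^p]$. The difference of the vectors $(j,\lfloor j\xi\rfloor)$ for any two of these integers, larger minus smaller, is admissible. Let $(k,m)$ be the difference for $j_N$ and $j_0$. It is admissible and is also a sum of $N$ admissible vectors, so $k\ge N$.

If $m_i=0$ or $m_i\ge N$, then (14) gives $T_i\le C/N^2$. If $1\le m_i<N$, one of the $N$ summands has a zero in position $i$, and (14) with (15) again gives $T_i\le C/N^2$. By (13), $\sigma\lesssim N^{-2}\lesssim\|y\|^{-1/p}$. □

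### 3.3 All rational orthogonal directions

The obstruction can be checked by hand in the plane.

**Example 1** Let $j$ be a positive integer and $f(z)=(z_2-z_1/(8j))^2-z_2/2$ on $\{0,\dots,8j^2\}^2$. If $f(z)<0$, then $z_2\ge1$ and $z_1>2jz_2$. If $\|z\|$ is also an integer, then $z_2^2>2z_1$. This gives $z_2>4j$ and $z_1>8j^2$, which is infeasible. So the origin is $\mathcal P$-stationary, although $f(8j^2,j)=-j/2$.

To match this order from above we use the Dirichlet theorem for spheres [12, Theorem 4.1]. It provides a constant $K=K(p)$ with the following property. For every unit vector $v\in\mathbb R^j$ with $j\le p$, and every $N>1$, there is $d\in\mathbb Z^j$ such that $q=\|d\|$ is an integer and

$$1\le q\le N,\qquad\|d-qv\|\le K\sqrt{q/N}.\tag{16}$$

The case $j=1$ is trivial. We first adapt (16) to boxes.

**Lemma 6** *For every unit vector $v\ge0$ and every $N\ge1$ there is $d\in\mathcal P$ with $q=\|d\|\le N$, $\|d-qv\|\lesssim\sqrt{q/N}$, and $0\le d_i\le pqv_i$ for all $i$.*

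*Proof* Put $K'=K+2\sqrt p$ and $J=2K'^2$. If $N\le J^{p+1}$, take $d=e_j$, where $v_j$ is a largest component of $v$.

Otherwise, one of the $p+1$ numbers $N'=NJ^{-l}$, $0\le l\le p$, has $N'v_i\notin(1,J]$ for all $i$, because each $i$ excludes at most one $l$. Set to zero the components of $v$ with $N'v_i\le1$. A largest component survives, since $N'>J>\sqrt p$. Normalizing gives a unit vector $v'$ with $\|v-v'\|\le2\sqrt p/N'$.

Apply (16) to $v'$ and $N'$ in the surviving coordinates, and set the other components of $d$ to zero. Then $\|d-qv\|\le K'\sqrt{q/N'}$. For a surviving coordinate put $x=qv_i>Jq/N'$, so that $(d_i-x)^2<x/2$. If $x\ge1/2$, then $|d_i-x|\le x$. If $x<1/2$, then $|d_i-x|<1/2$, which forces $d_i=0$. In both cases $0\le d_i\le2x\le pqv_i$. □

**Theorem 3** *Let $R\ge C$ and $\mathcal P\subseteq D\subseteq\mathcal P\cup\mathcal B_{\sqrt R}$. Then $G(D,R)\asymp\sqrt R$.*

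*Proof* Take $\theta=1/(20\sqrt R)$ in (7). By Lemma 5, an improving step has length at least $2\sqrt R$, and at least $20R$ if it lies in $\mathcal P$. So the origin is $D$-stationary on $\mathcal F_R$, and Lemma 4 gives the lower bound.

For the upper bound take $D=\mathcal P$ and assume (3). We prove that $\sigma\lesssim\|y\|^{-1/2}$. By Lemma 3 we may suppose $\|y\|\ge p$. For $1\le N\le\|y\|/p$, the step $d=qv+w$ of Lemma 6 is feasible and has $q\le\|y\|/2$. Hence (4) gives

$$0<\sigma\le\sum_{i=1}^pT_i+\frac CN,\qquad T_i=\frac{g_iw_i}q.\tag{17}$$

If $d_i=0$, then $v_i=|w_i|/q\lesssim N^{-1/2}$. If $d_i\ge1$, then $q\ge1/(pv_i)$. Using $g_i\ge-1/2$ in the first case, we obtain

$$T_i=-g_iv_i\le\frac C{\sqrt N}\quad\text{if }d_i=0,\qquad\quad T_i\le\frac{C|g_i|\sqrt{v_i}}{\sqrt N}\quad\text{if }d_i\ge1.\tag{18}$$

We show by induction on $j$ that $|g_j|\sqrt{v_j}\le C$. Lemma 3 gives this when $v_j=0$ or $v_j>1/(2p)$, and in particular for $j=1$. In the remaining case take $N=1/(2pv_j)$, which is allowed because $v_j\ge1/\|y\|$. For $i\ge j$ we have $d_i\le pNv_i\le1/2$, so $d_i=0$. By (18) and the induction hypothesis, every $T_i$ is at most $C/\sqrt N$. Now (17) gives $g_jv_j=-T_j\le C/\sqrt N\le C\sqrt{v_j}$. Since $g_j\ge-1/2$, the induction is complete.

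Finally take $N=\|y\|/p$ in (17) and (18). □

**Corollary 1** *Consider all boxes and all functions that satisfy A1 and are $L/\kappa$-strongly convex, where $\kappa\ge C$. The worst-case distance from a $D$-stationary point to the set of minimizers of (1) is of order $\kappa$ for $D=\mathcal E$, of order $\kappa^{p/(p+1)}$ for $D=\mathcal H$, and of order $\kappa^{2/3}$ for $D=\mathcal P$.*

*Proof* Let $\beta=0$, $1/p$ and $1/2$, respectively. Translate and scale so that $z=0$, $f(0)=0$ and $L=1$. We have proved that $-f(y)\lesssim\|y\|^{1-\beta}$. Rounding $y/2$ and using strong convexity gives

$$f(y)\le f(y/2)+\frac p8\le\frac{f(y)}2-\frac{\|y\|^2}{8\kappa}+\frac p8.$$

Hence $\|y\|^2/\kappa\lesssim\|y\|^{1-\beta}$, that is, $\|y\|\lesssim\kappa^{1/(1+\beta)}$.

Conversely, the quadratics of Theorems 1–3 have $\gamma\asymp R^{-\beta}$. By Lemma 4 their condition number is of order $R^{1+\beta}$, and their minimizers have norm of order $R$. Take $R=c\kappa^{1/(1+\beta)}$. □

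## 4 The best step sets

Let $M(R,\varepsilon)$ be the least cardinality of a set $D$ with $G(D,R)\le\varepsilon$. The two theorems of this section show that

$$M(R,\varepsilon)\asymp(R/\varepsilon)^\alpha\qquad\text{for }p\le\varepsilon\le R.\tag{19}$$

### 4.1 A lower bound for all step sets

**Theorem 4** *Let $\varepsilon\ge1$ and $1\le M\le c(R/\varepsilon)^\alpha$. Let $D$ be a deterministic or random set of at most $M$ steps, chosen independently of the objective. There is a convex quadratic with $L=1$ on $\mathcal F_R$ for which the origin has gap greater than $\varepsilon$ and is $D$-stationary with probability at least $1/2$.*

*Proof* For small $c$ the ratio $R/\varepsilon$ is large, so $\gamma=4p\varepsilon/r$ satisfies $\gamma\le1$ and $\gamma\lesssim\varepsilon/R$. In (5) take $b=\gamma v$, with $v$ uniform on the sphere and independent of $D$. By Lemma 4 the gap is at least $p\varepsilon$.

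By (6), a step $d$ can improve only if the sine of its angle with $v$ is less than $\sqrt{2\gamma/\|d\|}$. This has probability at most $C(\gamma/\|d\|)^{(p-1)/2}$. The $j$-th shortest element of $D$ has length at least $cj^{1/p}$. So, given $D$, the probability that some step improves is at most

$$C\gamma^{(p-1)/2}\sum_{1\le j\le M}j^{-(p-1)/(2p)}\lesssim(\gamma^\alpha M)^{(p+1)/(2p)}.$$

This probability is at most $1/2$ when the constant in the hypothesis is small. Averaging over $D$ gives a fixed $v$ with the stated property. □

The empty set has $G=\infty$ for $R\ge1$, so the lower bound in (19) follows throughout its range.

**Remark 2** Suppose a monotone DSM uses function values only to decide whether a trial point is better than the incumbent. Until its first success, its trial steps follow a random sequence that does not depend on $f$. By Theorem 4, on some quadratic it spends order $(R/\varepsilon)^\alpha$ evaluations without moving, or stops earlier, with probability at least $1/2$. This holds however the directions are generated. Methods that build trial points from the values themselves, such as [14], are not covered.

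### 4.2 A matching construction

A ball is inefficient because only directions that are nearly orthogonal to a short integer vector require long steps. We assign each direction a step length, and show that few directions receive a long one.

We use the following consequence of the transference theorems in [5]. If a lattice in $\mathbb R^p$ has covering radius $\mu$, then its dual lattice contains a nonzero vector of length at most $p/\mu$.

**Lemma 7** *For every $q\ge1$ there is a set $D_q\subset\mathbb Z^p$ with $\#D_q\lesssim q^\alpha$ and the following property. For every unit vector $v$ there is a random pair $(Q,W)$, with finitely many values, such that $X=Qv+W\in D_q$ and*

$$0<Q\le q,\qquad\|W\|_\infty<1,\qquad\mathbb EW=0,\qquad\frac{\mathbb E\|W\|^2}{\mathbb EQ}\le\frac p{4q}.\tag{20}$$

*Proof* Let $\eta=1/(8\sqrt p)$, and let $k_*$ be the largest integer with $2^{k_*(p+1)}\le q$. For $0\le k\le k_*$ put

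$$\omega_k=2^{-k},\qquad\ell_k=q4^{-k},\qquad\phi_k=\eta\omega_k/\ell_k,\qquad A_k(v)=\ell_k^{-1}vv^T+\omega_k^{-1}P_v.$$

Note that $\omega_k\le1\le\ell_k$. Define the *level* of a unit vector $v$ as the largest $k\in\{1,\dots,k_*\}$ for which $A_k(v)\mathbb Z^p$ has covering radius at most $\eta$. If there is no such $k$, the level is $0$. Among the vectors of level $k$, choose a maximal set $V_k$ with pairwise distances greater than $\phi_k$. Every vector of level $k$ is within $\phi_k$ of some $v_0\in V_k$.

*Level $0$.* For $v_0\in V_0$, put into $D_q$ all integer vectors within maximum-norm distance $2$ of $qv_0$. If $\|v-v_0\|\le\phi_0$, these include all values of a rounding $X$ of $qv$. Lemma 1 gives (20) with $Q=q$.

*Level $k\ge1$.* Let $v_0\in V_k$, and write $A=A_k(v_0)$, $\ell=\ell_k$ and $\omega=\omega_k$. For each $e\in\mathcal E$, put into $D_q$ an integer vector $x_e$ with

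$$\|A(x_e-\ell v_0)-e/4\|\le\eta.$$

For every unit vector $h$ we have $\max_eh^TA(x_e-\ell v_0)\ge1/(4\sqrt p)-\eta=\eta$. So the convex hull of the $x_e$ contains every $x$ with $\|A(x-\ell v_0)\|\le\eta$.

Let $v$ be a unit vector with $\|v-v_0\|\le\phi_k$. Since $\|A\|=1/\omega$, the point $\ell v$ lies in this convex hull. Let $X$ take values among the $x_e$ and have mean $\ell v$. Put $Q=v^TX$ and $W=P_vX$, so that $\mathbb EQ=\ell$ and $\mathbb EW=0$.

From $\|A(X-\ell v_0)\|\le3/8$ we get $\|X-\ell v_0\|\le3\ell/8$ and $\|P_{v_0}X\|\le3\omega/8$. Hence $\|X-\ell v\|\le\ell/2$, which gives $0<Q\le3\ell/2\le q$. Furthermore,

$$\|W\|\le\|X-(v_0^TX)v\|\le\frac{3\omega}8+\frac{3\ell}2\phi_k\le\frac{9\omega}{16}.$$

Thus $\mathbb E\|W\|^2/\mathbb EQ\le\omega^2/(2\ell)=1/(2q)$, and (20) holds.

*Cardinality.* Each $v_0$ contributes at most $C$ vectors. Let $k<k_*$ and $v_0\in V_k$. The lattice $A_{k+1}(v_0)\mathbb Z^p$ has covering radius greater than $\eta$. By transference, some nonzero $m\in\mathbb Z^p$ has $\|A_{k+1}(v_0)^{-1}m\|\le p/\eta$. Therefore

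$$\|m\|\le C/\omega_k,\qquad|m^Tv_0|\le C/\ell_k.$$

Because $\|m\|\phi_k\lesssim1/\ell_k$, the bound $|m^Tv|\le C/\ell_k$ holds on the whole spherical cap of radius $\phi_k/2$ about $v_0$. For fixed $m$, the unit vectors satisfying this bound have measure at most $C/(\ell_k\|m\|)$. The caps about the points of $V_k$ are disjoint, so

$$\#V_k\cdot\phi_k^{p-1}\lesssim\frac1{\ell_k}\sum_{0<\|m\|\le C/\omega_k}\frac1{\|m\|}\lesssim\frac{\omega_k^{1-p}}{\ell_k}=\frac{2^{k(p+1)}}q.$$

The resulting bound also holds for $k=k_*$, where its right side is at least $2^{-(p+1)}$. Since $\phi_k=\eta2^k/q$, we obtain $\#V_k\lesssim q^{p-2}4^k$. Summing over $k\le k_*$ gives $\#D_q\lesssim q^{p-2+2/(p+1)}=q^\alpha$. □

**Theorem 5** *For $p\le\varepsilon\le R$ there is a step set $D$ with $\#D\lesssim(R/\varepsilon)^\alpha$ and $G(D,R)\le\varepsilon$.*

*Proof* Let $D$ consist of $\mathcal E$ and the nonzero elements of the sets $D_q$, where $q=1,2,4,\dots$ and $q\le pR/(2\varepsilon)$. The bound on $\#D$ follows by summing a geometric series.

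Normalize as in Sect. 2.2, without (3), and put $x=p\|y\|/(2\varepsilon)$. If $x<1$, Lemma 3 gives $\sigma\|y\|\le\sqrt p\,\|y\|/2<\varepsilon$. Otherwise choose a power of two $q\in(x/2,x]$. Since $\varepsilon\ge p$, we have $q\le\|y\|/2$. Lemmas 2(b) and 7 give $\sigma\|y\|\le p\|y\|/(4q)<\varepsilon$. □

## 5 Mixed integer optimization

Let $\Phi(x;z)$ satisfy A1 on $\mathbb R^{n+p}$, with $n\ge1$. We minimize it on $\mathcal X\times\mathcal F$, where $\mathcal X\subset\mathbb R^n$ is a compact box and $\mathcal F$ has diameter at most $R$, with $R\ge1$. The variable separation scheme of [9, Sect. 5] tests integer steps with $x$ fixed. Such separate tests are known to be weak [19]. Here they remove all the gains of Sects. 3 and 4.

**Proposition 1** *Let $\mathcal E\subseteq D$, and consider feasible points $(x;z)$ such that $x$ minimizes $\Phi(\cdot\,;z)$ on $\mathcal X$.*

*(a) If $z$ is required to be $D$-stationary for $\Phi(x;\cdot)$, the worst-case gap is of order $LR$, even for $D=\mathbb Z^p\setminus\{0\}$.*

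*(b) If $z$ is required to be $D$-stationary for $\varphi=\min_{x'\in\mathcal X}\Phi(x';\cdot)$, the worst-case gap equals $L\,G(D,R)$.*

*Proof* (a) Let $(x';z')$ be feasible. Optimality of $x$ gives $\nabla_x\Phi(x;z)^T(x'-x)\ge0$. As in Lemma 3, the coordinate steps give $\nabla_z\Phi(x;z)^T(z'-z)\ge-\frac L2\|z'-z\|_1$. By convexity the gap is at most $L\sqrt p\,R/2$.

For the lower bound take $\Phi=\frac L4((x_1-z_1)^2-z_1)$, with $0\le x_1,z_1\le\lfloor R\rfloor$ and all other variables fixed at zero. The origin is optimal in each block separately, and $\Phi=-L\lfloor R\rfloor/4$ at $x_1=z_1=\lfloor R\rfloor$.

(b) The function $\varphi$ is finite and convex on $\mathbb R^p$. For any real $z$ with minimizer $x$,
$$\varphi(z+w)\le\Phi(x;z+w)\le\varphi(z)+\nabla_z\Phi(x;z)^Tw+\tfrac L2\|w\|^2.$$
Hence $\nabla_z\Phi(x;z)$ is the only subgradient of $\varphi$ at $z$, and $\varphi$ is differentiable. A differentiable convex function with this quadratic upper bound satisfies A1 [18, Theorem 2.1.5]. So the gap is at most $L\,G(D,R)$. Functions that do not depend on $x$ give equality of the suprema. □

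## 6 Conclusion and final remarks

For smooth convex problems in fixed dimension, density of the search directions does not keep the optimality gap bounded as the box grows. The growth rate is set by the arithmetic of the steps. For the construction of [9], unrestricted generators lower the exponent of $R$ from $1$ to $1-1/p$, and removing common divisors makes it $1/2$. Any further gain requires steps of irrational length. The upper bounds assume that every feasible step of the set has been tested, while the lower bounds hold for every sampling rule.

Three questions remain open. Our constants depend on $p$ and have not been optimized, so the theorems do not describe a growing dimension. Lemma 7 proves existence, and we have not bounded the cost of generating its steps. Finally, (19) is proved only for $\varepsilon\ge p$, that is, down to the order of the rounding error in Lemma 1. We do not know the order of $M(R,\varepsilon)$ when $\varepsilon$ tends to zero as $R$ grows.
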